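# Fidelity estimation of tensor network states beyond the DFE cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct fidelity estimation (DFE) cost of Wong et al. is the overhead of estimating a fidelity with no systematic error. We ask whether a target with exponential cost really requires many copies. For matrix product states (MPS) the answer is almost always no. For almost every translation-invariant qubit MPS of any fixed bond dimension, nonadaptive single-qubit measurements estimate the fidelity of an arbitrary state to additive error $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ copies, independently of the number of qubits. Yet the DFE cost of product measurements is exponential on an open set of these targets. The same copy bound holds for all well-conditioned injective MPS. A size-independent quasipolynomial bound holds for gapped injective tensor networks on any graph of bounded degree. As a consequence, product measurements allow efficient self-verifying tomography of neighborhood subspaces of these MPS. Some hypothesis on the MPS is needed, since an explicit one of bond dimension three requires exponentially many copies.

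## I. Introduction

Tomography of an $m$-partite state takes exponentially many copies. Often it is enough to know the fidelity $\langle\psi|\rho|\psi\rangle$ between the physical state $\rho$ and a known target $\psi$, which DFE estimates by sampling observables [1, 2]. Wong et al. [3] define the DFE cost $Z$ of a target under a given set of measurements, and use it to perform tomography in a neighborhood subspace of the target. An MPS has cost one if ancillas and $O(m)$ two-qubit gates are available. They leave its cost under product measurements open.

That cost only accounts for unbiased estimators. We therefore ask a different question: *when the DFE cost of a tensor network state is exponential, must the number of copies grow with $m$ at all?*

Earlier local protocols for such states bound the fidelity without determining it. The energy of a parent Hamiltonian gives a lower bound [4]. The closest result, due to Zhu, Li and Chen [5], verifies gapped frustration-free ground states with a number of copies independent of $m$, but its acceptance probability fixes the infidelity only up to a constant factor. Single-qubit certification of general targets loses a factor polynomial in $m$ [6, 7], or a constant factor for Haar-typical targets [8, 9].

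This loss can be unavoidable. Cao and Bai [10] show that for Haar-typical targets, product measurements need $m^{\Omega(\ln(1/\epsilon))}$ copies to resolve a small fixed fidelity difference $\epsilon$. Estimators that allow a small bias were studied for binary Pauli and Wigner measurements in Ref. [11].

Here we remove the loss for tensor network targets, with no assumption on $\rho$ and no dependence on $m$. The guiding idea comes from lossy population recovery [12, 13], where duality and complex analysis extrapolate a generating function beyond the region in which it can be sampled. Our difficulty is that the local constraints of a tensor network do not commute, so there is no underlying distribution of errors to recover. We instead connect a measurable operator to the target projector through holomorphic families of contractions.

## II. Summary of results

A *product measurement* is a POVM $E_x=\bigotimes_vE_{x_v}$ over the sites, without feed-forward. For a function $f$ of its outcome, put $Q(f)=\sum_xf(x)E_x$. Write $P_\psi=|\psi\rangle\langle\psi|$ and let $0<\epsilon\le1/2$. An *$(\epsilon,R)$ estimator* is a real function $f$ with

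$$|f|\le R,\qquad \|Q(f)-P_\psi\|\le\epsilon .$$

By Hoeffding's inequality, its average over $O(R^2\epsilon^{-2}\ln\delta^{-1})$ copies of any $\rho$ is within $2\epsilon$ of the fidelity with probability at least $1-\delta$.

The cost $Z$ is the least value of $\sum_i(\max f_i-\min f_i)$ over exact decompositions $P_\psi=\sum_iQ_i(f_i)$ into product measurements. The terms *injective* and *generic* are defined in Section III.

**Theorem 1.** Let $\psi$ be either

- (a) an injective MPS with parameters $D,\kappa$, not necessarily translation invariant, or
- (b) a qubit MPS generated by fixed generic data.

There is a constant $a$, independent of $m$, and a product measurement that admits an $(\epsilon,\epsilon^{-a})$ estimator for every $\epsilon$. In case (b), each qubit is measured separately.

**Theorem 2.** Let $\psi$ be an injective state with parameters $D,\kappa$ on a graph of degree at most $g$. Suppose its parent Hamiltonian has gap at least $\gamma\in(0,1]$. Then a product measurement admits an $(\epsilon,\exp[a\gamma^{-1}\ln^2(1/\epsilon)])$ estimator for every $\epsilon$, where $a=a(D,\kappa,g)$.

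**Theorem 3.** (a) There are qubit MPS of bond dimension three with $Z=2^{\Omega(m)}$, for which product measurements need $2^{\Omega(m)}$ copies to estimate the fidelity within $1/3$.

(b) For every $a>0$ there is a bond dimension and a nonempty open set of qubit MPS data with the following properties for infinitely many $m$. The cost is $Z=2^{\Omega(m)}$, and product measurements need $\Omega(\epsilon_m^{-a})$ copies to reach error $\epsilon_m$, for a sequence $\epsilon_m\to0$.

The open set contains generic data. Exponential cost therefore coexists with a size-independent number of copies, and the exponent in Theorem 1 must depend on the tensor.

| Target | Copies for additive error $\epsilon$ | Source |
|---|---|---|
| Stabilizer or product state | $O(\epsilon^{-2})$ | [1–3] |
| Injective MPS or generic qubit MPS | $\epsilon^{-O(1)}$ | Theorem 1 |
| Gapped injective state, bounded degree | $\epsilon^{-O(\ln(1/\epsilon))}$ | Theorem 2 |
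| Worst MPS of bond dimension three | $2^{\Omega(m)}$ | Theorem 3 |

TABLE I. Fidelity estimation with product measurements at constant confidence.

## III. Injective states and forbidden outcomes

**Definition 1.** Take a simple graph of degree at most $g$ with no isolated vertices. Place a maximally entangled pair $\Phi$ of dimension $D\ge2$ on each edge. Let $A_v$ be an injective linear map from the legs at $v$ to the physical space of $v$, with condition number at most $\kappa$. The unit vector $\psi\propto(\bigotimes_vA_v)\bigotimes_e\Phi$ is an *injective state* [14]. On a path it is an *injective MPS*.

Grouping consecutive sites of an injective MPS gives tensors of condition number at most $\kappa^2$, whatever the block length. Indeed, the block tensor becomes a multiple of an isometry when its two end tensors are replaced by isometries.

**Definition 2.** Two $D\times D$ matrices $A_0,A_1$, a row $\mathbf l$ and a column $\mathbf r$ generate the qubit states

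$$\psi\propto\sum_s\mathbf lA_{s_1}\cdots A_{s_m}\mathbf r\,|s\rangle .$$

A row $\mathbf l$ is *regular* if $\mathbf lA_0$ and $\mathbf lA_1$ are linearly independent, and likewise for columns. The data are *generic* if:

- $A_0$ is invertible, and the ratios $a_i/a_j$, $i\ne j$, of its eigenvalues are distinct;
- $A_1$ has no zero off-diagonal entry in the eigenbasis of $A_0$;
- $\mathsf B=A_1A_0^{-1}$ has $D$ distinct eigenvalues;
- $\mathbf l$ and $\mathbf r$ are regular.

For each $D\ge2$ these conditions exclude a set of measure zero.

For an injective state and a set $S$ of edges, let $V(S)$ be the vertices that $S$ touches. Let $\Pi_S$ project onto the vectors obtained by applying $\bigotimes_{v\in V(S)}A_v$ to $\Phi$ on the edges of $S$ and anything on the remaining legs. Put $h_e=1-\Pi_e$ and $H_S=\sum_{e\in S}h_e$. The parent Hamiltonian is $H=\sum_eh_e$.

**Lemma 1.** $1-\Pi_S\le\kappa^{4|S|}H_S$. In particular, $\psi$ spans the kernel of $H$.

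*Proof.* Both sides commute with the projectors onto the ranges of the $A_v$. If a site of $V(S)$ is outside its range, then $H_S\ge1$. On the remaining sector, $\bigotimes_{V(S)}A_v$ is invertible with condition number at most $\kappa^{2|S|}$. Before this map is applied, the edge projectors commute, so the squared distance to the intersection of their ranges is at most the sum of the squared distances to each. Applying the map costs the square of its condition number. ∎

Let $\mathcal N_S$ be the algebra of operators $X$ on $V(S)$ with $X\Pi_S=\Pi_SX=0$. An outcome $x$ is *forbidden on $S$* if $\Pi_S\bigotimes_{v\in V(S)}E_{x_v}=0$, and $\chi_S$ is the indicator of this event. Both $\mathcal N_S$ and $\chi_S$ increase with $S$. If $f$ depends only on $V(S)$ and vanishes wherever $\chi_S$ does, then $Q(f)\in\mathcal N_S$.

## IV. Fidelity estimation by analytic continuation

Fix a product measurement and put $\|\Delta\|_E=\sum_x|\operatorname{tr}E_x\Delta|$. We have $\|Q(f)\|\le\max|f|$ for complex $f$, and hence $\|\Delta\|_E\le\|\Delta\|_1$.

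**Definition 3.** An operator $T$ has *exponent* $c\in(0,1]$ if $|\operatorname{tr}T\Delta|\le\|\Delta\|_1^{1-c}\|\Delta\|_E^c$ for all operators $\Delta$.

For example, $Q(f)$ has exponent one if $|f|\le1$.

**Lemma 2.** (a) If $T$ has exponent $c$, there is an $f$ with $|f|\le\epsilon^{1-1/c}$ and $\|Q(f)-T\|\le\epsilon$. It can be taken real if $T$ is Hermitian.

(b) Let $T(z)$ be holomorphic with $\|T(z)\|\le1$ on a convex domain $\Omega\ne\mathbb C$. Suppose it has exponent $c$ on a closed segment $J\subset\Omega$ of positive length. Then $T(z)$ has exponent $c\,\omega(z)$, where $\omega>0$ is the harmonic measure of $J$ in $\Omega\setminus J$.

*Proof.* (a) The weighted arithmetic–geometric mean inequality gives
$$|\operatorname{tr}T\Delta|\le\epsilon\|\Delta\|_1+\epsilon^{1-1/c}\|\Delta\|_E .$$
The right side is the support function of the compact convex set $\{X+Q(f):\|X\|\le\epsilon,\ |f|\le\epsilon^{1-1/c}\}$, so this set contains $T$. For Hermitian $T$, take the real part of $f$.

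(b) Let $\|\Delta\|_1=1$. The subharmonic function $\ln|\operatorname{tr}T(z)\Delta|$ is at most $0$ on $\Omega$ and at most $c\ln\|\Delta\|_E$ on $J$. By the two-constants theorem [15], it is at most $c\,\omega(z)\ln\|\Delta\|_E$. ∎

We build families of contractions from a polymer expansion. A *polymer* $C$ is a nonempty connected set of edges. A family of *weights* $w$ assigns to each $C$ an operator $w_C$ on $V(C)$. It is *frustration free* if $w_C\in\mathcal N_C$ for all $C$. Define

$$\Sigma(w)=\sum_Cw_C,\qquad \Xi(w)=\sum_S\prod_{C\text{ component of }S}w_C,\qquad \|w\|_\theta=\max_C\frac{\|w_C\|}{\theta^{|C|}},$$

where $S$ runs over all edge sets, including the empty one. Put

$$\theta_0=\frac1{6g^2},\qquad K=\frac5{\theta_0},\qquad\theta_1=\frac{\theta_0}{K\kappa^4}.$$

At most $g^{2k}$ polymers of size $k$ touch a given vertex $v$, so

$$\sum_{C:\,v\in V(C)}(2\theta_0)^{|C|}\le\tfrac12.\tag{1}$$

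**Lemma 3.** Let $\|w\|_\theta\le b\le1$ and $K\theta\le1$. Then

- (a) $\frac{d}{dt}\Xi(tw)=\Sigma(w+r(t))\,\Xi(tw)$ for $0\le t\le1$,
- (b) $e^{\Sigma(w)}=\Xi(w+r')$,

where $\|r(t)\|_{K\theta}\le b^2$ and $\|r'\|_{K\theta}\le b^2$. The operators $r_C(t)$ and $r'_C$ lie in the nonunital algebra generated by the $w_{C'}$ with $C'\subseteq C$.

For frustration-free weights, Lemma 1 and Eq. (1) give

$$|\langle\phi|\Sigma(w)|\phi\rangle|\le\|w\|_{K\theta_1}\langle\phi|H|\phi\rangle .\tag{2}$$

Differentiating $\|\Xi(tw)\phi\|^2$ and applying Eq. (2) to $r(t)$, we obtain the following criterion for such weights:

$$\|w\|_{\theta_1}\le b\le1,\quad\operatorname{Re}\Sigma(w)\le-b^2H\quad\Longrightarrow\quad\|\Xi(w)\|\le1.\tag{3}$$

The next statement is the main tool.

**Proposition 1.** For every $M\ge1$ there are $\beta_0\in(0,1/(2M)]$ and $c>0$, depending only on $g,\kappa,M$, with the following property. Let $\beta\in[\beta_0/2,\beta_0]$ and suppose that:

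1. $\sum_{|C|\le3}Q(\chi_C)\ge H/M$;
2. $w=-\beta n+r$ with $n,r$ frustration free, $\Sigma(n)\ge H/M$, $\|n\|_{\theta_1/2}\le M$ and $\|r\|_{\theta_1/2}\le M\beta^2$;
3. $w_C=Q(f_C)$, where $f_C$ depends only on $V(C)$ and $|f_C|\le M^{|C|}\chi_C$.

Then $\Xi(w)$ has exponent $c$.

Condition 3 allows the estimator of a single polymer to be exponentially large, provided that it is supported on forbidden outcomes. Lemma 3 and Proposition 1 are proved in Appendix A.

## V. Copy complexity: Examples

The lemmas of this section are proved in Appendix B. To *test* a unit vector $y$ means to measure $|y\rangle\langle y|$. A site that tests $y$ with probability $p(y)$ has $p(y)|y\rangle\langle y|$ among its POVM elements.

### A. Injective states

For Theorems 1(a) and 2 we may assume that every $A_v$ is invertible. Otherwise, give each site an extra outcome for the complement of the range of $A_v$, and set $f=0$ when it occurs.

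**Lemma 4.** Suppose the $A_v$ are invertible. There is a constant $\Lambda(D,\kappa,g)$ and a product measurement such that each $X\in\mathcal N_C$ equals $Q(f)$ for a function $f$ on $V(C)$ with $|f|\le\Lambda^{|C|}\|X\|\chi_C$.

This gives condition 3 of Proposition 1. Taking $X=h_e$ gives $h_e\le\Lambda Q(\chi_e)$, and hence condition 1.

*Proof of Theorem 2.* Put $n_e=h_e$, with all other weights zero. Lemma 3(b) writes $e^{-\beta H}=\Xi(w)$ with $w$ as in condition 2. Thus $e^{-\beta H}$ has a constant exponent on $[\beta_0/2,\beta_0]$.

Apply Lemma 2(b) to $e^{-zH}$ on $\operatorname{Re}z>0$. The function $\omega$ is positive and harmonic on $\operatorname{Re}z>\beta_0$, so Harnack's inequality gives $\omega(L)=\Omega(1/L)$ for $L\ge1$. For $L=\gamma^{-1}\ln(2/\epsilon)$ we have $\|e^{-LH}-P_\psi\|\le\epsilon/2$. Lemma 2(a), with error $\epsilon/2$, completes the proof. ∎

On a chain, a better Hamiltonian makes zero temperature an interior point of the domain.

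**Lemma 5.** Fix $D,\kappa$ and $\theta>0$. For all sufficiently large $\ell$ there is an $M$ with the following property. Group an injective MPS into at least two blocks of between $\ell$ and $2\ell$ sites, and let $H$ be the parent Hamiltonian of the blocked chain. Then the blocked chain has frustration-free weights $n$ with $\|n\|_\theta\le M$, such that $\hat N=\Sigma(n)$ satisfies $\hat N\ge H/M$ and has integer spectrum.

*Proof of Theorem 1(a).* Any fixed informationally complete product measurement handles chains of bounded length. For longer chains, the constant $\theta_1$ of the blocked chain does not depend on $\ell$, so we may use Lemma 5 with $\theta=\theta_1/(2K)$.

Lemma 3(b) gives condition 2 for $e^{-\beta\hat N}$. An interval of blocks has the same $\mathcal N_C$ and $\chi_C$ as the corresponding interval of sites. Lemma 4, applied to the original sites, therefore gives conditions 1 and 3.

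Hence $t^{\hat N}$ has a constant exponent on a fixed segment in $(0,1)$. It is a polynomial in $t$, it is a contraction for $|t|<1$, and it equals $P_\psi$ at $t=0$. Apply both parts of Lemma 2. ∎

### B. Generic qubit MPS

A qubit is too small to carry an injective tensor, so Lemma 4 does not apply. We use outcomes that cut the chain. Put $A(x)=\bar x_0A_0+\bar x_1A_1$ for $x\in\mathbb C^2$, and extend $A$ multiplicatively to product vectors.

**Lemma 6.** For generic data there are $\ell_0,\ell_1$ such that:

- (a) for $k\ge\ell_0$, every invertible matrix equals $A(x)$ for a product vector $x$ on $k$ qubits;
- (b) the product vectors on $\ell_1$ qubits with $\operatorname{rank}A(x)\le1$, called *cuts*, span $(\mathbb C^2)^{\otimes\ell_1}$.

By (a), groups of between $\ell_0$ and $2\ell_0$ qubits form an injective MPS, with $\kappa$ independent of $m$. Group these further into long blocks as in Lemma 5. In this subsection, all polymers refer to the blocked chain.

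Let $G_*$ be the average of the projectors onto a basis of cuts, so $0<G_*\le1$. On each block, let $F$ be the product of $1-G_*$ over as many disjoint segments as fit, leaving the first and last $\ell_0$ qubits untouched. Put $G=1-F$. Then $G$ is a linear combination of product projectors that each contain a cut, and $\|F\|\to0$ as the blocks grow.

An operator is *framed* if it has the form $G\otimes X\otimes G$, where $X\in\mathcal N_J$ for a polymer $J$ and the two $G$'s occupy the blocks next to $V(J)$. We omit a $G$ on a side where $J$ reaches the end of the chain.

**Lemma 7.** For each sufficiently large block length, there is a constant $\Lambda$ and a product of single-qubit POVMs with the following property. Each framed operator occupying $V(C)$ equals $Q(f)$ for a function $f$ on $V(C)$ with $|f|\le\Lambda^{|C|}\|X\|\chi_C$.

*Proof of Theorem 1(b).* Fix $\eta$ with $16\eta^{1/3}=\theta_1/2$. Take blocks so long that $\|F\|\le\eta$ and Lemma 5 holds with $\theta=\eta/K$. Lemma 3(b) gives $e^{-\beta\hat N}=\Xi(w)$, with $w=-\beta n+r$ and $\|r\|_\eta=O(\beta^2)$.

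We regroup $\Xi(w)$ into framed operators. In each nonempty term, write $1=G+F$ on every unoccupied block and expand.

- If the gap between two consecutive polymers contains at most one $G$, merge them across the gap.
- Otherwise, extend each of them through its nearest $G$, and sum the blocks in between back to the identity.
- Extend the outermost polymers outward in the same way, or to the end of the chain if no $G$ occurs.

Every family of disjoint objects of the resulting form arises exactly once. Hence $\Xi(w)=\Xi(\tilde w)$, where $\tilde w_C$ is the sum of the objects occupying $V(C)$. Each object is framed.

An object is specified by labeling each block as $F$, $G$, the start of a polymer, or its continuation. So $\tilde w_C$ has at most $4^{|C|+1}\le16^{|C|}$ terms. Suppose an object contains $p$ polymers, and let $q\ge p$ count its polymer edges and its $F$'s together. It has at most $p+1$ factors $G$, so $|C|\le q+2p\le3q$. Its norm is at most $\|w\|_\eta^p\eta^q$, and so is the norm of its inner operator $X$.

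Let $\mathcal Lw$ collect the objects with $p=1$. The map $\mathcal L$ is linear and $\Sigma(\mathcal Lw)=\Sigma(w)$. For $\|w\|_\eta\le1$ we have shown

$$\|\mathcal Lw\|_{\theta_1/2}\le\|w\|_\eta,\qquad\|\tilde w-\mathcal Lw\|_{\theta_1/2}\le\|w\|_\eta^2 .$$

Thus $\tilde w$ satisfies condition 2 with $\mathcal Ln$ in place of $n$. Lemma 7 gives condition 3. It also gives condition 1, because $G\otimes h_e\otimes G\ge(1-\eta)^2h_e$ is framed and occupies at most three edges. The rest of the proof is as in case (a). ∎

### C. Neighborhood tomography

The neighborhood $N_k(\psi,\mathcal K)$ is spanned by the vectors obtained from $\psi$ by applying at most $k$ operators from $\mathcal K$ [3]. Let $\mathsf G$ be the Gram matrix of these vectors and $\mathsf G^+$ its pseudoinverse.

**Corollary 1.** Let $\psi$ be as in Theorem 1, with bounded physical dimension. Let $\mathcal K$ consist of $\mathrm{poly}(m)$ contractions, each acting on $O(1)$ sites, and let $k=O(1)$. Product measurements determine the unnormalized projection of any $\rho$ onto $N_k(\psi,\mathcal K)$ within Frobenius distance $\epsilon$, with probability $1-\delta$, from $\mathrm{poly}(m,\|\mathsf G^+\|,\epsilon^{-1},\ln\delta^{-1})$ copies.

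*Proof.* Let $O,O'$ be contractions acting within a set $I$ of $O(1)$ sites, and take $f$ from Theorem 1 with error $\epsilon'$. The operator $O'Q(f)O^\dagger$ is within $\epsilon'$ of $O'P_\psi O^\dagger$. It equals $\sum_yE_y\otimes Y_y$, where $y$ is the outcome outside $I$ and $\|Y_y\|\le\max|f|$.

Expanding each $Y_y$ in a fixed informationally complete product POVM on $I$ gives an estimator of $\langle O\psi|\rho|O'\psi\rangle$ bounded by $O(\max|f|)$. Estimate all these entries. Passing to an orthonormal basis multiplies the Frobenius error by at most $\|\mathsf G^+\|$. ∎

The trace of the output estimates the population of the subspace, so the procedure is self-verifying in the sense of Ref. [3].

### D. Lower bounds

Gupta, He and O'Donnell [7] showed that product measurements miss the coherences in a random superposition of exponentially many product states. The same mechanism works with two explicit terms.

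*Proof of Theorem 3.* Let $|W\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$. We first show that

$$\lambda=\sup_E\sum_x|\langle W|E_x|000\rangle|<1,$$

where $E$ ranges over product measurements.

Refining a POVM cannot decrease the sum. Rank-one qubit POVMs correspond to probability measures of mean zero on the Bloch sphere, so the supremum is attained by weak compactness. If $\lambda=1$, equality in Cauchy–Schwarz gives $|\langle x|W\rangle|=|\langle x|000\rangle|$ on the product of the three supports.

The one-qubit marginals have Bloch vectors $(0,0,1/3)$ and $(0,0,1)$, so integrating out two qubits puts each support on the equator. In terms of azimuths, the equality then reads $\sum_{i<j}\cos(\alpha_i-\alpha_j)=0$. Integrating out one qubit shows that each cosine vanishes. This is impossible for three directions in a plane.

(a) Put
$$\phi_\pm=\frac{|W\rangle^{\otimes k}\pm|000\rangle^{\otimes k}}{\sqrt2},\qquad\Delta=\frac{P_{\phi_+}-P_{\phi_-}}2 .$$
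These states are orthogonal and have bond dimension three. Their outcome distributions have total variation distance $\|\Delta\|_E\le\lambda^k$. Distinguishing them therefore takes $\Omega(\lambda^{-k})$ copies, even if the settings depend on earlier copies.

For traceless Hermitian $\Delta$, the definition of $Z$ gives

$$2|\langle\psi|\Delta|\psi\rangle|\le Z\sup_E\|\Delta\|_E.\tag{4}$$

So $Z\ge\lambda^{-k}$ for $\psi=\phi_+$.

(b) Choose $k$ with $\lambda^{-k}\ge3^{a+1}$. Arrange the $3k$ site tensors of $\phi_+$ in a block-cyclic matrix. This gives data that generate exactly $\phi_+^{\otimes j}$ on $m=3kj$ qubits. Their transfer matrix has spectral radius one, since its powers are bounded and do not tend to zero.

For nearby data, let $\tilde\psi$ be the unnormalized MPS. Continuity of the spectral radius gives $\|\tilde\psi\|^2=O(1.1^j)$. Moreover, $\langle\tilde\psi|\Delta^{\otimes j}|\tilde\psi\rangle=u\mathsf T^jv$ for a row $u$, a matrix $\mathsf T$ and a column $v$ that depend continuously on the data.

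At the original data this sequence is $2^{-j}$. So the integral of $u(z-\mathsf T)^{-1}v$ around a small circle centered at $1/2$ is nonzero, and it remains nonzero for nearby data. Thus a pole of modulus above $0.4$ persists, and

$$|\langle\psi|\Delta^{\otimes j}|\psi\rangle|\ge3^{-j}\quad\text{for infinitely many }j.$$

The operator $\Delta^{\otimes j}$ is half the difference of two states, and $\|\Delta^{\otimes j}\|_E\le3^{-(a+1)j}$. Equation (4) gives $Z\ge3^{aj}$. An estimate with error $\epsilon_m=3^{-j}/2$ distinguishes the two states, so it takes $\Omega(3^{(a+1)j})$ copies. ∎

## VI. Discussion and Conclusion

For generic MPS, any exponential DFE cost under product measurements comes from insisting on zero bias. With bias $\epsilon$, a fixed measurement and $\mathrm{poly}(1/\epsilon)$ copies suffice at every system size. Neighborhood tomography then needs neither ancillas nor entangling gates.

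Our bounds concern copies. We have not optimized the constants or analyzed the classical cost of computing $f$. We do not know whether Theorem 2 can be made polynomial in $1/\epsilon$. Nongeneric qubit tensors that become injective after blocking are covered by Theorem 1(a) with measurements on blocks of constant size, but their single-qubit complexity remains open.

## Appendix A: Proofs for Section IV

### 1. Lemma 3

We use Dobrushin's induction [16], which does not require commuting weights. Related operator ratios appear in Ref. [17].

First suppose $\|w\|_{\theta_0}\le1$. For a vertex set $U$, let $\Xi_U$ use only the polymers inside $U$. We claim that $\Xi_U$ is invertible and that $\|\Xi_{U-v}\Xi_U^{-1}\|\le2$ for $v\in U$. Indeed,

$$\Xi_U\Xi_{U-v}^{-1}=1+\sum_{C:\,v\in V(C)\subseteq U}w_C\,\Xi_{U\setminus V(C)}\Xi_{U-v}^{-1}.$$

The last ratio telescopes into at most $|C|$ ratios covered by induction. By Eq. (1) the sum has norm at most $1/2$, which proves the claim.

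For an edge set $S$, let $w|_S$ retain the weights with $C\subseteq S$. Put

$$L_S=\Big[\frac{d}{dt}\Xi(tw|_S)\Big]\Xi(tw|_S)^{-1},\qquad F_S=e^{\Sigma(w|_S)}.$$

The derivative is the sum over $C\subseteq S$ of $w_C$ times the polymer sum avoiding $V(C)$. Therefore
$$\|L_S\|\le\sum_{C\subseteq S}\theta_0^{|C|}2^{|C|+1}\le|S|,\qquad\|F_S\|\le e^{|S|/2}.$$

Define $\hat L_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}L_{S'}$, and define $\hat F_S$ in the same way. Since $L_S$ is additive over components, $\hat L_S$ vanishes unless $S$ is a polymer. Since $F_S$ is multiplicative over components, so is $\hat F_S$. Möbius inversion now gives (a) and (b), with $r_C=\hat L_C-w_C$ and $r'_C=\hat F_C-w_C$. Both have norm at most $5^{|C|}$. Both lie in the stated algebra, because the inverse of a matrix is a polynomial in it.

Now let $\|w\|_\theta\le b$, and replace each $w_{C'}$ by $y\zeta^{|C'|}w_{C'}$. The preceding bounds hold for $|y|\le1/b$ and $|\zeta|\le\theta_0/\theta$. In the alternating sums, every monomial whose polymers fail to cover $C$ cancels, and the term linear in $y$ is $y\zeta^{|C|}w_C$. Both remainders are thus holomorphic and divisible by $y^2\zeta^{|C|}$. The Schwarz lemma bounds them at $y=\zeta=1$ by $b^2(5\theta/\theta_0)^{|C|}$. ∎

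### 2. Proposition 1

Put
$$\theta_2=\frac{\theta_1}{K^2},\qquad\nu=\frac{\theta_2^3}{8M^2},\qquad b=\frac\nu{30},\qquad\beta_0=\frac b{2M}.$$
Condition 2 and Eq. (2) give $\|w\|_{\theta_1/2}\le b$ and $\operatorname{Re}\Sigma(w)\le-\nu bH$. Let $f_C^0=-b\theta_2^{|C|}\chi_C$. Condition 1 gives $\Sigma(Qf^0)\le-\nu bH$. Define

$$f(s,u)_C=(1-s)f_C^0+su^{|C|}f_C,\qquad T(s,u)=\Xi(Qf(s,u)).$$

Our target is $T(1,1)$. Since $Q$ is multiplicative on functions of disjoint sites, it commutes with $\Xi$. We apply Lemma 2(b) three times.

*Step 1: removing a penalty.* Fix $0\le s\le\nu/4$ and $0\le u\le b^2\theta_2/M$. Then $\|f(s,u)\|_{\theta_2}\le b$. Functions are commuting diagonal matrices, so integrating Lemma 3(a) gives

$$\Xi(f(s,u))=\exp\Sigma\big((1-s)f^0+q\big),\qquad|q_C|\le2b^2(K\theta_2)^{|C|}\chi_C.$$

The factor $\chi_C$ follows from the last assertion of that lemma. Introduce

$$\varphi(z)_C=(1-s)f_C^0+q_C-2zb^2(K\theta_2)^{|C|}\chi_C .$$

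For $z\in[1,2]$ every $\varphi(z)_C$ has nonpositive real part, so $Q(e^{\Sigma\varphi(z)})$ has exponent one.

For $|z|<3$ we have $\|\varphi(z)-(1-s)f^0\|_{K\theta_2}\le8b^2$ and $\|\varphi(z)\|_{K\theta_2}\le2b$. Lemma 3(b) gives $e^{\Sigma\varphi(z)}=\Xi(\tilde f)$, where each $\tilde f_C$ is supported on outcomes forbidden on $C$ and
$$\|\tilde f-(1-s)f^0\|_{\theta_1}\le12b^2 .$$
The weights $Q\tilde f$ are therefore frustration free, with

$$\|Q\tilde f\|_{\theta_1}\le2b,\qquad\operatorname{Re}\Sigma(Q\tilde f)\le-\big(\tfrac34\nu b-12b^2\big)H\le-4b^2H .$$

By Eq. (3), $Q(e^{\Sigma\varphi(z)})$ is a contraction on this disc. Continuing to $z=0$ gives $T(s,u)$ a constant exponent.

*Step 2: restoring large polymers.* Keep $0\le s\le\nu/4$ and let $|u|<2$. The weights $Qf(s,u)$ have $\theta_1$-norm at most $b$. The real part of their sum is at most
$$-[(1-s)\nu-s]\,bH\le-b^2H .$$
So $T(s,u)$ is a contraction on this disc, and $T(s,1)$ has a constant exponent.

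*Step 3: removing $f^0$.* Let $s$ be a complex number within $\nu/4$ of $[0,1]$. The weights $(1-s)Qf^0+sw$ have $\theta_1$-norm at most $2b$. The real part of their sum is at most $-\nu bH/2\le-4b^2H$. So $T(s,1)$ is a contraction on this domain, and $T(1,1)$ has a constant exponent.

All the domains and segments depend only on $g,\kappa,M$. ∎

## Appendix B: Proofs for Section V

### 1. A spanning lemma

A vector on two or more parties is *genuinely entangled* if it is not a product across any bipartition. The following fact is related to the homogeneous local tests of Ref. [18].

**Lemma 8.** Fix the parties and their dimensions. There are finitely many product vectors $x_\alpha(\phi)$, orthogonal to $\phi$ and real-linear in $\phi$, such that the operators $|x_\alpha\rangle\langle x_\alpha|$ span all operators supported on $\phi^\perp$ whenever $\phi$ is genuinely entangled.

*Proof.* Let $y,y'$ be vectors of the first party and $z$ a product vector of the others. Put $p(y,z)=\langle\phi|y\otimes z\rangle$ and

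$$x=\big[p(y',z)y-p(y,z)y'\big]\otimes z .$$

Then $x\perp\phi$. If a multilinear form $q$ vanishes on all these vectors, then $p(y',z)q(y,z)=p(y,z)q(y',z)$. The polynomial $p$ is irreducible, since a factorization would split the parties. As $p(y,z)$ does not divide $p(y',z)$, it divides $q(y,z)$. So $q\propto p$, and the vectors $x$ span $\phi^\perp$.

The vector $x$ is a holomorphic polynomial in its parameters $\zeta$. If $\langle x(\zeta)|Y|x(\zeta)\rangle$ vanishes identically, then so does $\langle x(\zeta')|Y|x(\zeta)\rangle$, and the compression of $Y$ to $\phi^\perp$ is zero. The degrees are bounded, so a fixed finite grid of parameters suffices. ∎

### 2. Lemma 4

Normalize $\|A_v\|=1$ and put $A=\bigotimes_{V(C)}A_v$. Call a vector $y=\bigotimes_vy_v$ on the legs at $V(C)$ *null* if its contraction with $\bigotimes_{e\in C}\Phi$ vanishes.

It suffices to expand $A^\dagger XA$ in projectors onto null vectors, with total coefficient $2^{O(|C|)}\|X\|$ and with each $y_v$ taken from a finite list that depends only on $D$ and the degree. Site $v$ then picks $y_v$ uniformly and tests the normalization of $(A_v^\dagger)^{-1}y_v$. Null vectors become forbidden outcomes, and the normalizations cost $2^{O(|C|)}$.

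Let $\sigma_s$, $s\in\mathbb Z_D^2$, be the Weyl operators, and let $|s\rangle=(1\otimes\sigma_s)\Phi$ be the Bell basis. Expand $A^\dagger XA$ in terms $\bigotimes_{e\in C}|a_e\rangle\langle b_e|$ times matrix units on the other legs. Since $X\in\mathcal N_C$, each term has some $a_e\ne0$ and some $b_{e'}\ne0$. For each term it is enough to expand the factors on a path of $C$ in null vectors. All remaining legs can be expanded in a fixed basis of single-leg projectors.

*Case 1: some edge has both $a_e\ne0$ and $b_e\ne0$.* Apply Lemma 8 to $\Phi$ on that edge.

*Case 2: there is no such edge.* Take a shortest sequence of successively adjacent edges $e_0,\dots,e_k$ in $C$ with $a=a_{e_0}\ne0$ and $b=b_{e_k}\ne0$. It is a simple path $v_0,\dots,v_{k+1}$, and it carries the operator

$$Y=|a\rangle\langle0|\otimes|0\rangle\langle0|^{\otimes(k-1)}\otimes|0\rangle\langle b| .$$

Let $P=D^{-2}\sum_p(\sigma_p\otimes\bar\sigma_p)^{\otimes k}$, acting on $e_1,\dots,e_k$. It projects onto Bell labels that sum to zero. Put $Y'=|a\rangle\langle0|\otimes P\sigma_b^\dagger$, with $\sigma_b^\dagger$ on the last leg. Each term of $Y'-Y$ contains $|s\rangle\langle s|$ with $s\ne0$ on one of $e_1,\dots,e_{k-1}$, so it falls under Case 1.

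At each of $v_2,\dots,v_k$, the two path legs carry $\bar\sigma_p\otimes\sigma_p$. This operator is diagonal in their Bell basis, with eigenvalues that are characters of $p$. Hence
$$P=\sum_t|t\rangle\langle t|\otimes|s_t\rangle\langle s_t|,$$
where $t$ lists Bell states at these vertices and $|s_t\rangle$ is a Bell state between $v_1$ and $v_{k+1}$.

Contracting the entangled pairs of the path with $t$ leaves a multiple of $|0\rangle|s_t\rangle$. This vector is genuinely entangled among $v_0,v_1,v_{k+1}$. The coefficient of $|t\rangle\langle t|$ in $Y'$ is a phase times $|a,s_t\rangle\langle0,s_t+b|$, which is supported on its orthogonal complement. Lemma 8 expands this coefficient in null vectors. Only finitely many three-party states occur, so the lists are finite. ∎

### 3. Lemma 5

We combine the renormalization fixed point of an MPS [19] with sequential generation [20]. Below, $o(1)$ refers to $\ell\to\infty$ and is uniform for fixed $D,\kappa$. There are $m'$ blocks, with tensors $B_j$ and legs $L_j,R_j$. The legs $L_1$ and $R_{m'}$ are trivial.

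*The fixed point.* After rescaling, the transfer map of an interior site satisfies
$$(\operatorname{tr}X)1\le\mathcal E_v(X)\le\kappa^2(\operatorname{tr}X)1\qquad(X\ge0).$$
Birkhoff's theorem [21] says that a positive map whose image has finite diameter $d_0$ in the Hilbert projective metric contracts that metric by $\tanh(d_0/4)$. Here $d_0\le4\ln\kappa$.

The transfer map of an interior block therefore satisfies $\mathcal E(X)=(\sigma+o(1))\operatorname{tr}\mathcal E(X)$ for all $X\ge0$ and some density matrix $\sigma$. The map $X\mapsto\sigma\operatorname{tr}\mathcal E(X)$ has a product Choi matrix. So $B_j^\dagger B_j$ is within $o(1)\|B_j\|^2$ of a product $\alpha_j\otimes\alpha'_j$ of positive matrices. Since $B_j$ has bounded condition number, a polar decomposition gives

$$B_j=W_jS_j(\alpha_j\otimes\alpha'_j)^{1/2},$$

with $W_j$ an isometry and $S_j=1+o(1)$. For the two end blocks we can take $S_j=1$.

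Dropping the $S_j$ gives an injective MPS $\psi_0=(\bigotimes_jW_j)\bigotimes_j\xi_j$ with condition numbers at most $2\kappa^2$. Here $\xi_j$ is a unit vector on $R_jL_{j+1}$. The parent Hamiltonian $H_0$ of $\psi_0$ is a sum of commuting projectors.

*A circuit close to the identity.* Put $\tau_{m'}=1$. Working from right to left, use polar decompositions to define isometries $V_j$ and positive operators $\tau_j$ on $L_j$ by

$$V_j\tau_j\,\phi=(S_j\otimes1)\Big(\phi\otimes\frac{\tau_{j+1}\xi_j}{\|\tau_{j+1}\xi_j\|}\Big),\qquad\phi\in L_j .$$

The right side is $S_j$ applied after an isometry, so $\|\tau_j-1\|\le\|S_j-1\|$ and errors do not accumulate. Thus $V_j$ is within $o(1)$ of the isometry $\phi\mapsto\phi\otimes\xi_j$. It follows that $V_j\phi=U_j(\phi\otimes\xi_j)$ for a unitary $U_j=1+o(1)$.

Transport $U_j$ to blocks $j,j+1$ using $W_j\otimes W_{j+1}$, and extend it by the identity. The $\tau_j$ cancel in $V_{m'-1}\cdots V_1$, so
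$$\psi=U\psi_0,\qquad U=U_{m'-1}\cdots U_1 .$$
Put $\hat N=UH_0U^\dagger$, which has integer spectrum. Fix a small $\eta\le\min(\theta,1/2)$, and take $\ell$ so large that $2\|U_j-1\|\le\eta$ for all $j$.

*Localization.* Let $X$ be the term of $H_0$ on blocks $j,j+1$. Let $X_k$ be its conjugate by $U_{j+k}\cdots U_{j-1}$, for $0\le k\le m'-1-j$, omitting $U_0$. It is supported on the polymer $C_k$ formed by the edges of these gates, and $|C_k|\le k+2$.

For $k\ge1$, the gate $U_{j+k+1}$ commutes with $X_{k-1}$. Hence $\|X_{k+1}-X_k\|\le\eta\|X_k-X_{k-1}\|$, and so $\|X_{k+1}-X_k\|\le\eta^{k+1}$. The last $X_k$ equals $UXU^\dagger$, which annihilates $\psi$. Therefore $\|X_k\psi\|\le2\eta^{k+1}$.

Group the chain into $V(C_k)$ and the parts on either side. The resulting tensors have bounded condition numbers. So the reduced state on $V(C_k)$ has support $\Pi_{C_k}$, rank at most $D^2$, and a bounded ratio between its nonzero eigenvalues. It is thus at least a constant times $\Pi_{C_k}$, and $\|X_k\Pi_{C_k}\|=O(\|X_k\psi\|)$.

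Put $Y_k=(1-\Pi_{C_k})X_k(1-\Pi_{C_k})$ and $Y_{-1}=0$. The differences $Y_k-Y_{k-1}$ lie in $\mathcal N_{C_k}$, have norm $O(\eta^k)$, and sum to $UXU^\dagger$. Each polymer occurs for at most two values of $j$. Hence $\hat N=\Sigma(n)$ with $\|n\|_\eta=O(\eta^{-2})$.

The same argument applies to $U^\dagger$, read from right to left. It writes $U^\dagger HU=\Sigma(n')$, with $n'$ frustration free for $\psi_0$ and $\|n'\|_\eta=O(\eta^{-2})$. For small $\eta$, Eq. (2) for $\psi_0$ gives $U^\dagger HU\le MH_0$, that is, $H\le M\hat N$. ∎

### 4. Lemma 6

(a) Let $\mathcal V_k$ be the Zariski closure of the set of matrices $A(x)$ on $k$ qubits. It is an irreducible cone, and $\mathcal V_kA(y)\subseteq\mathcal V_{k+1}$. The dimensions stabilize at some $k_0$, after which $\mathcal V_kA(y)=\mathcal V_{k+1}$ whenever $A(y)$ is invertible.

Consider the algebraic group that preserves $\mathcal V_{k_0}$ under right multiplication. It contains the nonzero scalars, and it contains $A_0^j(1+z\mathsf B)A_0^{-j}$ for $j\ge0$ and small $z$. Its Lie algebra therefore contains $1$ and every $A_0^j\mathsf BA_0^{-j}$. The eigenvalue ratios of $A_0$ are distinct and hence differ from one. A Vandermonde argument shows that the Lie algebra contains every off-diagonal matrix unit, so the group is $GL_D$.

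Thus the matrices $A(x)$ on $k_0$ qubits are Zariski dense. By Chevalley's theorem they contain a nonempty Zariski open set $\mathcal U\subseteq GL_D$. Every invertible $\Gamma$ lies in $\mathcal U\mathcal U$, because $\mathcal U$ meets $\Gamma\mathcal U^{-1}$. Take $\ell_0=2k_0$, and pad with $A_0$ for longer products.

(b) Let $Y$ have rank $k\ge2$. We show that the product vectors of a suitable bounded length with $\operatorname{rank}A(x)Y<k$ span. Applying this at most $D-1$ times, starting from $Y=1$ and padding to a common length, proves the claim.

Put $c=D-k$. Use $c+1$ marked qubits, each followed by $\ell_0$ free qubits. At marked qubit $j$ take the matrix $z_jA_0-A_1$. Up to fixed invertible factors it equals $\mathsf D(z_j)=\operatorname{diag}_i(z_j-s_i)$, where the $s_i$ are the eigenvalues of $\mathsf B$. Up to an invertible factor on the left,

$$A(x)Y=\mathsf D(z_0)\Gamma_0^{-1}\cdots\mathsf D(z_c)\Gamma_c^{-1}Y',$$

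where $Y'$ is fixed and has range $\{v:v_1=\dots=v_c=0\}$. By (a), the free qubits can realize any invertible $\Gamma_j$.

Take $z_0=s_i$ with $i\in\{1,2\}$, and put
$$v^{(0)}=\Gamma_0e_i,\qquad v^{(j)}=\Gamma_j\mathsf D(z_j)^{-1}v^{(j-1)} .$$
The rank drops if the first $c$ coordinates of $v^{(c)}$ vanish.

Choose $\Gamma_0$ with no zero entries. For $j\ge1$, let $\Gamma_j$ be the identity with row $j$ replaced by $(0,\dots,0,t_j,\dots,t_D)$. Then

$$v^{(j)}_j=\sum_{i\ge j}\frac{t_iv_i^{(j-1)}}{z_j-s_i},$$

and the coordinates $v_i^{(j-1)}$ in this sum are nonzero. As $t$ varies, the numerator ranges over all polynomials of degree at most $D-j$, and $D-j\ge2$. For generic $t$ it has two simple roots different from the $s_i$, on each of the finitely many branches already chosen.

Later steps only rescale coordinate $j$. We obtain a binary tree of $2^{c+1}$ solutions, each with a triangular, nonsingular Jacobian in $z_1,\dots,z_c$. The corresponding product vectors form a basis for the marked qubits.

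By the implicit function theorem, such a basis persists for all free-qubit vectors in an open set. Product vectors from an open set span, which proves the assertion. ∎

### 5. Lemma 7

*Reduction to a bounded window.* Let $X\in\mathcal N_J$ with $\|X\|\le1$. Then
$$X=\sum_{e,e'\in J}h_eX'h_{e'},\qquad X'=H_J^+XH_J^+,$$
and Lemma 1 gives $\|X'\|\le2^{O(|C|)}$. Fix $e,e'$, and let $I$ be the qubits in their blocks. This set has bounded size and consists of one or two intervals.

Expand $G\otimes h_eX'h_{e'}\otimes G$ in product projectors outside $I$. Keep the cuts in the $G$'s. Elsewhere use four fixed qubit vectors whose projectors form an operator basis and whose matrices $A(\cdot)$ are invertible. For now, leave unexpanded the $\ell_0$ qubits just before the first qubit of $I$ and the $\ell_0$ qubits just after its last. These *buffers* contain no cut, and they exist unless $I$ reaches the end of the chain.

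In each term, the matrix product to the left of the left buffer has rank at most one, because it contains a cut or starts with the boundary row. If it is zero, every completion of the term is forbidden, and we finish with the four fixed vectors. Otherwise, let the unit row $\mathbf u$ span its row space.

The nonregular rows form the $D$ left eigenlines of $\mathsf B$. By Lemma 6(a), $\mathbf uA(x)$ is regular for a dense open set of product vectors $x$ on the buffer. We can therefore expand the buffer in a basis of product projectors from this set. By compactness of the unit sphere, finitely many bases suffice for all $\mathbf u$, with the normalized rows $\mathbf uA(x)$ in a fixed compact semialgebraic set of regular rows. Treat the right side in the same way, and include the normalized boundary vectors in these compact sets.

We are left with $2^{O(|C|)}$ terms $|y\rangle\langle y|\otimes h_eY_yh_{e'}$, with $\|Y_y\|\le2^{O(|C|)}$. A completion of $y$ is forbidden on $C$ if its factor on $I$ is orthogonal to the vector $\phi$ given by

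$$\langle x\otimes x'|\phi\rangle=\mathbf l'A(x)\,\Gamma\,A(x')\mathbf r' .$$

Here $\mathbf l',\mathbf r'$ lie in the compact sets, and $\Gamma$ is the invertible product between the two intervals. If $I$ is a single interval, split it between blocks and take $\Gamma=1$. After scaling to $\|\Gamma\|=1$, we have $|\det\Gamma|\ge2^{-O(|C|)}$. Since $h_e\phi=h_{e'}\phi=0$, the operator $h_eY_yh_{e'}$ is supported on $\phi^\perp$.

*The vector $\phi$ is genuinely entangled for every invertible $\Gamma$.* It suffices to show that any two consecutive qubits of $I$ can be left entangled by projecting the others onto a product vector. Their amplitudes then have the form $\mathbf l''A_s\Gamma'A_t\mathbf r''$, with $\Gamma'\in\{1,\Gamma\}$.

On at least one side of the pair, say the right, $I$ contains $\ell_0$ consecutive qubits. So $\mathbf r''$ can be any nonzero column. We can also make $\mathbf l''$ regular. This follows from Lemma 6(a) if there are $\ell_0$ qubits on the left. Otherwise we proceed one qubit at a time from $\mathbf l'$: the images of a regular row fill a plane, and a plane contains regular rows.

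The rows $\mathbf u_s=\mathbf l''A_s\Gamma'$ are then independent. If the pair were unentangled for every $\mathbf r''$, we would have identically

$$(\mathbf u_0A_0\mathbf r'')(\mathbf u_1A_1\mathbf r'')=(\mathbf u_0A_1\mathbf r'')(\mathbf u_1A_0\mathbf r'').$$

Unique factorization gives $\mathbf u_sA_1=\lambda\mathbf u_sA_0$ for $s=0,1$ and a common $\lambda$. This contradicts the simple spectrum of $\mathsf B$.

*Size of the coefficients.* Take the vectors of Lemma 8, and let $\varsigma$ be the $(2^{|I|}-1)^2$-th largest singular value of the map
$$c\mapsto\sum_\alpha c_\alpha|x_\alpha(\phi)\rangle\langle x_\alpha(\phi)| .$$
It is a continuous semialgebraic function of $(\mathbf l',\Gamma,\mathbf r')$ on a compact set, and it is positive whenever $\det\Gamma\ne0$.

The Łojasiewicz inequality [22] says that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^p\le c|f_1|$ for some $p,c$. Hence $\varsigma\ge|\det\Gamma|^p/c\ge2^{-O(|C|)}$. Only finitely many shapes of $I$ occur, so the constants are uniform. We have expanded the framed operator in forbidden product projectors with total coefficient $2^{O(|C|)}$.

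*The measurement.* The product vectors used do not depend on $X$. Each has all but $O(1)$ of its factors in one fixed finite list. Polymers of size $k$ contribute at most $2^{O(k)}$ further vectors at any given qubit.

Let each qubit independently test a uniformly chosen vector from the fixed list with probability $1/2$, and a uniformly chosen vector contributed by size $k$ with probability $2^{-k-1}$. Assign any unused probability to the fixed list. Every product projector needed for $C$ is then a POVM element times a factor of at most $2^{O(|C|)}$. ∎
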